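# Ideal Parameter Reusing Can Overestimate the Number of Latent Classes Exponentially

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A latent class (LC) model [9] represents a distribution of categorical variables as a mixture of components, within each of which the variables are independent. Karčiauskas, Jensen and Kočka [7] learn such models by *parameter reusing*. Their algorithm *ParamReusing* starts from one component. It splits a component, runs EM [4] from the result, and repeats this while the score improves. They report indications that it sometimes ends with too many components. This could be an accident of the random splits, or it could be inherent in growing a model from its predecessor. We therefore ask: if every step were carried out perfectly, on abundant data from a model with few classes, how many components could the algorithm return?

Earlier theory addresses other questions. A single split is analysed in [5], [7], [11]. Li and Barron [10] bound the error of a greedily grown mixture by $O(1/M)$ after $M$ steps, but this does not bound the size of an exact fit. Incremental methods are also used for Gaussian mixtures [17] and for exact nonnegative factorization [15]. The closest negative results that we know concern greedy methods whose earlier terms cannot change shape, namely matching pursuit [3] and tensor deflation [14], and bad local maxima for a fixed number of Gaussian components [6]. Overestimation has been proved for some Bayesian procedures, where it is caused by the prior [12] or by misspecification [1]. In our setting the model is correctly specified, and all parameters are re-estimated at every step.

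In this paper, we study an ideal algorithm that adds one component and then finds the best model that can be reached without lowering the likelihood. Given the exact frequencies of a two-class model, it stops with an exact fit and at most two components. Yet there are four-class models, with one many-valued variable, on which it returns arbitrarily many components. There are also eight-class models on $k$ binary variables on which it returns at least $2^{k-3}$ components, which is the worst possible order. Both failures occur on all sufficiently large samples with frequencies close enough to the true ones. If $s$ components are added per step, the exact frequencies of an $m$-class model are always fitted in the first step when $s\ge m-1$, while the overestimation is unbounded when $s\le m-3$.

The four-class failure also holds for *ParamReusing* with small splits and EM run to convergence, provided that its starting points also include the splits that isolate one state of one variable. We prove nothing about the version that uses random splits alone. Our examples contain very rare cases, so the required samples are very large.

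## 2 Ideal Parameter Reusing

### 2.1 Notation and Definitions

The manifest variables are $D_1,\dots,D_k$, and $\Omega$ is the set of their joint states. The data consist of $n$ complete cases with relative frequencies $u$. A *component* is a nonnegative function on $\Omega$ that is a product of functions of one variable. Its total mass is its prior probability, and it may be zero. A *model* is a tuple $Q=(Q_1,\dots,Q_M)$ of components, and we write $Q(\mathbf d)=\sum_c Q_c(\mathbf d)$. Let
$$KL(f\|h)=\sum\Big(f\ln\frac fh-f+h\Big),\qquad \Delta(Q)=KL(u\|Q).$$
For a model of total mass one, the log-likelihood is a constant minus $n\Delta(Q)$. Rescaling a model to mass one is continuous and never increases $\Delta$, so it is harmless to allow other masses. The function $\Delta$ is convex in the values $Q(\mathbf d)$, and its sublevel sets of $M$-component models are compact.

The *score* is the log-likelihood minus a penalty that increases with $M$ and is $o(n)$ for each fixed $M$. AIC and BIC are examples.

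A model $Q'$ with at least as many components as $Q$ is *$\sigma$-reachable* from $Q$ if it lies in the same connected component of $\{\Delta\le\Delta(Q)+\sigma\}$ as $(Q_1,\dots,Q_M,0,\dots,0)$. For $\sigma=0$ we say *reachable*. Connected components of sublevel sets are used in the same way in the study of spurious valleys [16].

An EM step replaces each $Q_c$ by the component with the same mass and one-variable marginals as $uQ_c/Q$. The result is the unique minimiser of
$$G(Q')=\sum_c KL(uQ_c/Q\,\|\,Q'_c). \tag{1}$$
We have $G\ge\Delta$ and $G(Q)=\Delta(Q)$, and $G$ is convex in the prior and conditional probabilities. So EM visits only reachable models, and it decreases $\Delta$ strictly unless $Q$ is a fixed point. Hence the limit points of EM are fixed points, and so is every best reachable model.

A fixed point has mass one and satisfies
$$Q(\mathbf d)\ge (u(\mathbf d)/M)^k, \tag{2}$$
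because for some $c$ all $k$ marginals of $Q_c$ at $\mathbf d$ are at least $u(\mathbf d)/M$. Moreover, at a fixed point $\Delta$ has derivative zero along every smooth path that multiplies each $Q_c$ by a positive product function. This follows from the equality of the marginals.

### 2.2 Algorithms for Learning LC Models

Figure 1 describes the algorithm *IdealReusing*$(s)$. Ties are broken arbitrarily.

> 1. Let $Q$ be the best model with one component.
> 2. Repeat
>    - (a) Let $Q'$ minimise $\Delta$ among the models that have $s$ more components than $Q$ and are reachable from $Q$.
>    - (b) If $score(Q')>score(Q)$, set $Q:=Q'$. Otherwise return $Q$.

Figure 1: Algorithm *IdealReusing*$(s)$

For $s=1$, step 2a is at least as good as any split of [7] that is reachable from $Q$, followed by any amount of EM. It also covers the insertion of a new component anywhere, starting from weight zero.

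We also consider algorithms that need no such oracle. A *cut* replaces a component $Q_c$ by $Q_c\mathbf 1[D_j=v]$ and $Q_c\mathbf 1[D_j\ne v]$, for some state $v$ of some variable $D_j$. A *local reusing algorithm with tolerance $\sigma$* follows Figure 1 with $s=1$, except that step 2a may produce any $Q'$ with one more component such that:

- $Q'$ is a fixed point of EM,
- $Q'$ is $\sigma$-reachable from $Q$,
- $Q'$ is at least as likely as every model obtained from $Q$ by one cut and one EM step.

For example, take *ParamReusing*, add all cuts to its set of starting points, run EM from each of them to a limit point, and keep the best. Cuts are reachable. When $u$ is bounded away from zero, so are the fixed points with a bounded number of components, by (2). Their random splits are then $\sigma$-reachable as soon as the perturbation size $p$ of [7] is small enough.

### 2.3 Theoretical Properties of Parameter Reusing

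**Theorem 1** *Let the frequencies $u$ be exactly the distribution of an LC model with $m$ classes.*

*(a) If $s\ge m-1$, the first execution of step 2a of IdealReusing$(s)$ gives $\Delta=0$. So for large $n$ the algorithm returns an exact fit with at most $s+1$ components.*

*(b) For every $s$, it returns fewer than $|\Omega|+m+s$ components.*

*Proof.* (a) In every true component, replace the conditional distributions of $D_{j+1},\dots,D_k$ by the marginals of $u$, and call the resulting model $Q^{(j)}$. The components of $Q^{(0)}$ are multiples of the best one-component model, so $Q^{(0)}$ is reachable by reweighting. The difference $\Delta(Q^{(j)})-\Delta(Q^{(j+1)})$ is the mutual information between $(D_1,\dots,D_j)$ and $D_{j+1}$, so it is nonnegative. Interpolating the conditional distributions of $D_{j+1}$ changes the mixture linearly. By convexity, $Q^{(j+1)}$ is reachable from $Q^{(j)}$. Finally, $Q^{(k)}$ is the true model.

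(b) Consider a step that produces at least $|\Omega|+m$ components. By Carathéodory's theorem we can reweight the current model, without changing the mixture, until at most $|\Omega|$ components are nonzero. We then place the true components in $m$ empty positions and move the weights linearly to the true model. So this step gives an exact fit, and no later step is accepted. ■

We say that an LC model *forces $q$ components* on an algorithm if there are $\zeta>0$ and $n_0$ with the following property. On every data set with $n\ge n_0$ whose frequencies are within $\zeta$ of the model's probabilities, the algorithm returns at least $q$ components. For independent samples from the model, this event then has probability tending to one.

**Theorem 2** *Let $s\ge1$.*

*(a) For every $q\ge2$ there is an LC model with $s+3$ classes, over one $q$-state variable and $s+2$ binary variables, that forces $q$ components on IdealReusing$(s)$.*

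*(b) For every $k\ge s+3$ there is an LC model with $2^{s+2}$ classes, over $k$ binary variables, that forces $2^{k-s-2}$ components on IdealReusing$(s)$.*

**Theorem 3** *For every $q\ge2$ there are $\sigma>0$ and a four-class LC model, over one $q$-state variable and three binary variables, that forces $q$ components on every local reusing algorithm with tolerance $\sigma$.*

For $s=1$ and exact frequencies, the worst case over eight-class models on $k\ge4$ binary variables thus lies between $2^{k-3}$ and $2^k+8$. By contrast, on samples from an $m$-class model the global maximiser of BIC has at most $m$ components with probability tending to one. This is because the log-likelihood of the true model is within $O_P(1)$ of the saturated one.

## 3 Proofs of the Lower Bounds

The data will consist of rows of rapidly decreasing weight, each of which is a product distribution. Each new component is best spent on the heaviest row that does not yet have one. The true classes are shared between the rows, and we show that $s$ spare components do not suffice to pass from private components to shared ones.

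Until Section 3.6, the data frequencies equal the distribution $u$ constructed next.

### 3.1 The Data

There are $g$ *row variables*, whose joint states $x_1,\dots,x_q$ we call rows, and $J=s+2$ binary *markers* with joint state $a$. For $\eta\in[0,1]^J$, let $\pi_\eta$ be the product distribution of the markers with mean $\eta$. For a small parameter $\rho>0$, both constructions have the form
$$u(x_l,a)=w_l\,\pi_{\theta_l}(a),\qquad w_l\asymp\rho^{\,l-1},\qquad \theta_1<\theta_2<\dots<\theta_q. \tag{3}$$
Here the vectors $\theta_l\in(0,1)^J$ do not depend on $\rho$, and the inequalities are strict in every coordinate.

**Construction A** ($g=1$). For $j=1,\dots,J$ put
$$L_j(t)=t-j+\tfrac12,\qquad \vartheta_j(t)=\frac12-\frac1{8L_j(t)}.$$
At integers $t$ we have $\vartheta(t)\in[\frac14,\frac34]^J$. For each $a$, the function $\pi_{\vartheta(t)}(a)\prod_jL_j(t)$ is a polynomial in $t$ of degree at most $J$. Lagrange interpolation at $0,\dots,J$ gives
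$$\pi_{\vartheta(t)}=\sum_{h=0}^J\lambda_h(t)\,\pi_{\vartheta(h)},\qquad \lambda_h(t)=\prod_{j=1}^J\frac{L_j(h)}{L_j(t)}\prod_{h'\ne h}\frac{t-h'}{h-h'}.$$
For $t>J$, each of the two products has exactly $J-h$ negative factors, so $\lambda_h(t)>0$. Take $\theta_l=\vartheta(J+l)$ and $w_l\propto\rho^{l-1}$. Then (3) holds, and $u$ is an LC model with $J+1=s+3$ classes. (Mixtures of few product distributions that imitate a product distribution also underlie the lower bound of Chen and Moitra [2].)

**Construction B** ($g=k-J$ binary row variables, $q=2^g$). Let $x_l$ be the binary expansion of $l-1$, let $|a|$ be the number of ones in $a$, and put
$$u(x_l,a)\propto(\rho\,2^{|a|})^{l-1}.$$
For fixed $a$ this is a product function of the row variables, so $u$ is an LC model with $2^J$ classes. It has the form (3), with all coordinates of $\theta_l$ equal to $2^{l-1}/(1+2^{l-1})$.

Write the components of a model as $Q_c(x,a)=f_c(x)\pi_{\eta_c}(a)$, and put
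$$\mu_{lc}=\frac{f_c(x_l)}{w_l},\qquad R_l=\sum_c\mu_{lc}\pi_{\eta_c},\qquad K_l=KL(\pi_{\theta_l}\|R_l).$$
Then $\Delta(Q)=\sum_l w_lK_l$. The sharing of components among the first $i$ rows is measured by
$$o_i=\max_c\ \max_{l<l'\le i}\ \min(\mu_{lc},\mu_{l'c}),\qquad o_1=0.$$
This is a continuous function of the model.

We shall choose constants $\beta,\gamma_0,\gamma,\rho$ in this order. The constants in $O(\cdot)$ and $\asymp$, and positive constants denoted by $b$, depend only on $s$, $g$, $q$ and the $\theta_l$.

### 3.2 A Likelihood Barrier

The next two lemmas concern arbitrary *configurations* $(\mu,\eta)$ with $M$ components, where $\mu_{lc}\ge0$ and $\eta_c\in[0,1]^J$. They do not involve $\rho$. The first is a rigidity statement in the spirit of Krone and Kubjas [8]. They treat matrix factorizations whose size equals the rank, whereas ours are much larger and contain spare components.

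**Lemma 1** *There is $\beta>0$ such that the following holds for $1\le i\le i'\le q$ and $M\le i+s$. If $K_1=\dots=K_{i'}=0$ and $o_i\le\beta$, then $o_{i'}=0$.*

*Proof.* Otherwise, for some fixed $i,i',M$, there is a sequence of configurations with $K_1=\dots=K_{i'}=0$, $o_i\to0$ and $o_{i'}>0$. Only the rows $l\le i'$ matter, and we may assume that the sequence converges.

Regard $\mu_l$ as a probability distribution on the components, and $Y_j(c)=\eta_{cj}$ as random variables. Since $K_l=0$, under $\mu_l$ the $Y_j$ have means $\theta_{lj}$ and are pairwise uncorrelated.

For $l\le i$, let $G_l$ be the support of the limit of $\mu_l$. These sets are nonempty and disjoint. Let $G_0$ contain the remaining components, and put $G_l=\emptyset$ for $l>i$. Then
$$|G_0|+\sum_{l=1}^i(|G_l|-1)=M-i\le s. \tag{4}$$
Uncorrelated nonconstant variables are linearly independent modulo constants. So for $l\le i$, in the limit, all but at most $|G_l|-1$ of the $Y_j$ are identically $\theta_{lj}$ on $G_l$.

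Fix $l\le i'$ and let $F=G_l\cup G_0$. We claim that $\mu_l$ is supported on $F$ for all late terms of the sequence.

Call $j$ *clean* if, in the limit, $Y_j=\theta_{l'j}$ on $G_{l'}$ for every $l'\le i$ with $l'\ne l$. By (4) and $J=s+2$, there are at least $|F|+1$ clean indices if $l\le i$, and at least $|F|+2$ if $l>i$.

Take a late term, let $E$ denote expectation under $\mu_l$, and put $\delta_j=Y_j-\theta_{lj}$ and $\epsilon=\mu_l(F^c)$. By the strict ordering in (3), $\delta_j\delta_{j'}\ge b$ on $F^c$ whenever $j,j'$ are clean. For distinct clean $j,j'$ we therefore have
$$0=E[\delta_j\delta_{j'}]\ge b\epsilon+E[\delta_j\delta_{j'}\mathbf 1_F]. \tag{5}$$
We use the classical fact that among any $r+2$ vectors in $\mathbb R^r$, two have a nonnegative inner product [13].

- If $l>i$, apply it to the clean $\delta_j$ in $L^2(F,\mu_l)$. Then (5) gives $\epsilon=0$.
- If $l\le i$, apply it to the clean $\delta_j$ after centring them under $\mu_l(\cdot\mid F)$, which leaves at most $|F|-1$ dimensions. Some clean pair has nonnegative conditional covariance. Also $|E[\delta_j\mathbf 1_F]|\le\epsilon$, because $E\delta_j=0$. So (5) gives $b\epsilon\le\epsilon^2/(1-\epsilon)$. As $\epsilon\to0$ along the sequence, eventually $\epsilon=0$.

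This proves the claim.

Now take a late term and two rows $l\ne l'$ whose supports $U,U'$ intersect. Such rows exist because $o_{i'}>0$. By the claim and (4), $|U\cup U'|\le s+2=J$. So some nontrivial combination $\sum_j\alpha_jY_j$ is constant on $U\cup U'$.

Choose $j$ with $\alpha_j\ne0$. The $Y_j$ are uncorrelated under both $\mu_l$ and $\mu_{l'}$, so computing the variance of the combination shows that $Y_j=\theta_{lj}$ on $U$ and $Y_j=\theta_{l'j}$ on $U'$. On $U\cap U'$ this contradicts (3). ■

**Lemma 2** *For every $\epsilon>0$, the following holds for all sufficiently small $\gamma>0$. Let $1\le i\le i'\le q$, $M\le i+s$, $K_1,\dots,K_{i'}\le\gamma$ and $o_i\le\beta$. Then $o_{i'}<\beta$ and $M\ge i'$. If $M=i'$, the components can be numbered so that $|\mu_{lc}-\mathbf 1[l=c]|\le\epsilon$ and $\|\eta_c-\theta_c\|\le\epsilon$ for all $l,c\le i'$.*

*Proof.* The bounds on the $K_l$ keep the first $i'$ rows of $\mu$ bounded. So a sequence of counterexamples with $\gamma\to0$ has a limit point, and by Lemma 1 that point has $o_{i'}=0$. Its $i'$ rows have disjoint nonempty supports, so $M\ge i'$. If $M=i'$, each support is a single component, with weight $1$ and mean $\theta_l$. Thus all three conclusions hold for late terms of a subsequence, a contradiction. ■

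Fix a value $\gamma_0$ for which Lemma 2 holds with $\epsilon=1$, and let $\gamma\le\gamma_0$ be much smaller. Take $\rho$ small enough that the $w_l$ decrease. We call a model *$i$-separated* if it has at most $i+s$ components, $\Delta\le\gamma w_i$ and $o_i\le\beta$. Such a model has $K_1,\dots,K_i\le\gamma$. Lemma 2 has three consequences.

- **(S1)** Consider a connected set of models with $M\le i+s$ components and $\Delta\le\gamma w_i$. If one of them is $i$-separated, then all are. Indeed, $o_i$ never takes the value $\beta$ on this set.
- **(S2)** If $i\le i'\le q$, an $i$-separated model with $\Delta\le\gamma w_{i'}$ is $i'$-separated.
- **(S3)** An $i$-separated model with exactly $i<q$ components has $K_{i+1}>\gamma_0$.

### 3.3 Returning Components to Their Rows

We must also show that the algorithm keeps making progress. For this we need to move each component back to its own row without harming the first $i$ rows.

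Let $Q$ be $i$-separated with exactly $i<q$ components, numbered as in Lemma 2. Using the Hamming distance between rows, put
$$d_c(x)=\frac{\mathrm{dist}(x,x_c)}{\mathrm{dist}(x_{i+1},x_c)}.$$
Then $d_c(x_c)=0$, $d_c(x_{i+1})=1$, and $1/g\le d_c(x)\le g$ for $x\ne x_c$. Note that $e^{-td_c(x)}$ is a product function of $x$.

**Lemma 3** *If $\gamma$ is small enough, there is a smooth path of models*
$$Q^t_c(x,a)=Q_c(x,a)\exp\big(-t\,d_c(x)+r_c(t,a)\big),\qquad t\ge0,$$
*with $r_c(0,a)=0$, such that*
$$|\partial_tr_c|=O\big(\sqrt{K_c(Q)}\big)\,e^{-t/g},\qquad \frac{d}{dt}K_l(Q^t)\le-b\,K_l(Q^t)\quad(l\le i).$$

*Proof.* Fix $l\le i$ and write $\pi=\pi_{\theta_l}$. Give functions of $a$ the inner product $\langle f,h\rangle=\sum_a fh/\pi$. Let $\Pi$ be the orthogonal projection onto the space $V$ of products of $\pi$ with affine functions of $a$.

The space $V$ is the tangent space at $\pi$ to the multiples of product distributions. So for small $v\in V$ there is a unique such multiple $\Phi(v)$ near $\pi$ with $\Pi(\Phi(v)-\pi)=v$. The map $\Phi$ is smooth, and $\Phi(v)=\pi+v+O(\|v\|^2)$.

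Put
$$m_c(t)=e^{-td_c(x_l)}\mu_{lc}\quad(c\ne l),\qquad v(t)=e^{-t}y-\sum_{c\ne l}m_c(t)\,\Pi\pi_{\theta_c},$$
where $y\in V$ is chosen so that $\Phi(v(0))=\mu_{ll}\pi_{\eta_l}$. Define $r_l$ by
$$\Phi(v(t))=\mu_{ll}\,\pi_{\eta_l}\,e^{r_l(t,\cdot)}.$$
Doing this for every $l\le i$ defines a path of models.

Let $S(t)=e^{-t}\|y\|+\sum_{c\ne l}m_c(t)$. With $\epsilon$ as in Lemma 2, we have $S(t)\le e^{-t/g}S(0)$ and $S(0)=O(\epsilon)$. Both $v$ and $\dot v$ are $O(S)$, and hence $|\partial_tr_l|=O(S)$. The same holds for every component. So $\pi_{\eta_c}e^{r_c}$ stays within $O(\epsilon)$ of $\pi_{\theta_c}$, and its derivative is $O(\epsilon)$.

Put $\nu_c=\pi_{\theta_c}-\Pi\pi_{\theta_c}$. The error $\xi=R_l(Q^t)-\pi$ satisfies
$$\xi=e^{-t}y+\sum_{c\ne l}m_c\nu_c+O(\epsilon S),\qquad \dot\xi=-e^{-t}y-\sum_{c\ne l}d_c(x_l)\,m_c\nu_c+O(\epsilon S).$$
The $\nu_c$ are orthogonal to $y$. For $c,c'\ne l$, a direct computation gives
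$$\langle\nu_c,\nu_{c'}\rangle=\prod_j(1+z_j)-1-\sum_jz_j,\qquad z_j=\frac{(\theta_{cj}-\theta_{lj})(\theta_{c'j}-\theta_{lj})}{\theta_{lj}(1-\theta_{lj})}.$$
Each $1+z_j$ is an inner product of two positive one-marker distributions, so $z_j>-1$. By (3), the $z_j$ are nonzero and have a common sign. The generalised Bernoulli inequality now gives $\langle\nu_c,\nu_{c'}\rangle>0$.

For small $\epsilon$ it follows that $\|\xi\|\asymp S$ and $\langle\xi,\dot\xi\rangle\le-bS^2$. Finally,
$$K_l=\tfrac12\|\xi\|^2+O(S^3),\qquad \dot K_l=\langle\xi,\dot\xi\rangle+O(S^3).$$
This gives the decay of $K_l$. It also gives $S(0)=O(\sqrt{K_l(Q)})$, and hence the bound on $\partial_tr_l$. ■

### 3.4 Proof of Theorem 2

**Lemma 4** *Let $\gamma$, and then $\rho$, be small enough. Let $Q$ be an $i$-separated fixed point of EM with exactly $i<q$ components, and let $i'=\min(i+s,q)$. Then some model with $i+s$ components and $\Delta=O(\rho\ln(1/\rho))\,w_{i'}$ is reachable from $Q$.*

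*Proof.* Let $U_l=u\,\mathbf 1[x=x_l]$, which is a component, and put $\tau=e^{-t}$. We follow the path of Lemma 3 while adding the component $(1-\tau)U_{i+1}$, for $0\le t\le T$. Here $T=O(\ln(1/\rho))$ is chosen so that $e^{-bT}$ and $e^{-T/g}$ are at most $\rho w_q$. By Lemma 3,
$$|r_c|\le\alpha,\qquad\text{where }\alpha=O(\sqrt\gamma)(1-\tau).$$

*Rows $l\le i$.* Their $K_l$ do not increase.

*Row $i+1$.* Let $R$ and $K$ be the initial values of $R_{i+1}$ and $K_{i+1}$. At time $t$, the row is pointwise within a factor $e^{\pm\alpha}$ of $\tau R+(1-\tau)\pi_{\theta_{i+1}}$. The mass $\omega$ of $R$ satisfies $K\ge\omega-1-\ln\omega$, so $\omega\le2K+2$. By convexity and (S3), for small $\gamma$,
$$K_{i+1}(t)\le\tau K+O(\alpha)(1+K)\le K-\tfrac12\gamma_0(1-\tau).$$

*Rows $l>i+1$.* For small $\gamma$ we have $e^{-O(t)}R_l(0)\le R_l(t)\le R_l(0)$. So $K_l$ increases by at most $O(t)$. These rows have total weight $O(\rho w_{i+1})$, and $t\le(1+T)(1-\tau)$.

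Since $\rho(1+T)\to0$ as $\rho\to0$, the three estimates give
$$\Delta(t)\le\Delta(Q)-\tfrac14\gamma_0(1-\tau)\,w_{i+1}\qquad(0\le t\le T). \tag{6}$$

At time $T$, the rows $l\le i$ contribute $O(\rho w_q)$ to $\Delta$, and the old components have mass $O(\rho w_q)$ on the other rows. Now change the new components linearly to $U_{i+1},\dots,U_{i'}$.

In the resulting model, the rows $i<l\le i'$ contribute $O(\rho w_q)$, because $KL(f\|f+h)\le\sum h$ for $h\ge0$. For $l>i'$, the function $R_l$ has mass $O(\rho)$. It is also pointwise at least $\rho^{O(1)}$, by (2) and the choice of $T$. So $K_l=O(\ln(1/\rho))$ for these rows, and altogether
$$\Delta=O(\rho\ln(1/\rho))\,w_{i'}.$$
For small $\rho$ this is less than $\gamma_0w_{i+1}$, which is less than $\Delta(Q)$ by (S3). By convexity, the last segment also stays below $\Delta(Q)$. ■

We prove Theorem 2 by maintaining the following invariant while the number $i$ of components is less than $q$:

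> $Q$ is an $i$-separated fixed point of EM with $i$ components, and $\Delta(Q)\le\gamma w_i/2$.

As $\rho\to0$, the distribution $u$ tends to a product distribution and $w_1\to1$. The value of $\Delta$ at the best one-component model is the sum of the marginal entropies minus the joint entropy, so it tends to $0$. Hence the invariant holds for $i=1$.

Suppose that it holds for $i$, and let $Q'$ be the result of step 2a. It is a fixed point of EM, and by (S1) it is $i$-separated. By Lemma 4, $\Delta(Q')\le\gamma w_{i'}/2$ for small $\rho$. So $Q'$ is $i'$-separated by (S2). By (S3),
$$\Delta(Q)-\Delta(Q')\ge\gamma_0w_q/2. \tag{7}$$
The log-likelihood thus increases by a fixed multiple of $n$, and the step is accepted for large $n$. Therefore the algorithm does not stop before it has $q$ components. Constructions A and B give parts (a) and (b) for exact frequencies. Section 3.6 completes the proof.

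### 3.5 Proof of Theorem 3

We use Construction A with $s=1$, and $\sigma=\gamma w_q/4$. The following lemma replaces Lemma 4.

**Lemma 5** *Let $g=1$, and let $\gamma$ and $\rho$ be small enough. Let $Q$ be an $i$-separated fixed point of EM with exactly $i<q$ components. Then one cut followed by one EM step gives a model with $\Delta=O(\rho w_{i+1})$.*

*Proof.* A fixed point reproduces the marginal of the row variable, so every $R_l$ is a probability distribution. By Lemma 2 we may assume that $\eta_1<\dots<\eta_i<\theta_{i+1}$ and that the coordinates of the $\eta_c$ are bounded away from $0$ and $1$. In particular, every $K_l$ is $O(1)$.

We first bound $H=\sum_{l\le i}w_lK_l$. Take the path of Lemma 3, and multiply every component by $e^t$ on the rows $l>i$. This is again a path of models, since there is only one row variable. On those rows, the components now change only through the $r_c$.

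The derivative of $\Delta$ at $t=0$ vanishes, because $Q$ is a fixed point. The rows $l\le i$ contribute at most $-bH$ to it. The other rows have mass $O(w_{i+1})$ in both the data and the model, so they contribute
$$O\big(w_{i+1}\max_c\sqrt{K_c}\big)=O\big(w_{i+1}\sqrt{H/w_i}\big).$$
Hence $H=O(w_{i+1}^2/w_i)=O(\rho w_{i+1})$.

Next we show that only one component has mass on row $i+1$. Let $c$ be the largest index with $\mu_{i+1,c}>0$, and let $h=\pi_{\eta_c}/R_{i+1}$. The fixed-point equation for $\mu_{i+1,c}$ says that $h$ has mean $1$ under $\pi_{\theta_{i+1}}$. The function $h$ is nondecreasing in $a$, and $\eta_c<\theta_{i+1}$. Therefore
$$1\ge\sum_a\pi_{\eta_c}(a)h(a)=1+\chi^2(\pi_{\eta_c}\|R_{i+1}).$$
So $R_{i+1}=\pi_{\eta_c}$. Comparing means shows that no component other than $c$ contributes.

Cut component $c$ at the state $x_{i+1}$. The new component is the only one on that row, and its term in (1) equals $w_{i+1}K_{i+1}$. Replacing it by $u\,\mathbf 1[x=x_{i+1}]$ makes this term zero. So one EM step gives
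$$\Delta\le\Delta(Q)-w_{i+1}K_{i+1}=H+\sum_{l>i+1}w_lK_l=O(\rho w_{i+1}).\qquad■$$

The invariant of Section 3.4 is now maintained as before. The proposed model $Q'$ is a fixed point by definition. It is $i$-separated by (S1), since $\Delta(Q)+\sigma\le\frac34\gamma w_i$. Lemma 5 gives $\Delta(Q')\le\gamma w_{i+1}/2$, so (S2) and (7) apply. This proves Theorem 3 for exact frequencies.

### 3.6 Nearby Frequencies

Fix $\rho$. Let the data have frequencies $\hat u$ within $\zeta$ of $u$, and put $\hat\Delta(Q)=KL(\hat u\|Q)$. The algorithms and EM now use $\hat\Delta$, while separation is still defined through $u$.

We have
$$\hat\Delta(Q)-\Delta(Q)=\text{const}-\sum(\hat u-u)\ln Q.$$
Since $u>0$, for small $\zeta$ all models with at most $q+s$ components and $\min(\Delta,\hat\Delta)\le1$ lie in one compact set on which $Q(\mathbf d)$ is bounded away from zero. On this set, $\hat\Delta\to\Delta$ uniformly as $\zeta\to0$.

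The inequalities used for the initial model, for applying (S1) and (S2), and for accepting a step all hold with a fixed positive margin. So they survive, and it remains to check Lemmas 4 and 5.

Lemma 4 used the fixed-point property only through the total mass and (2), and (2) now holds with $u/2$ in place of $u$. Along its first path, $\ln Q(\mathbf d)$ changes by at most $C(1-\tau)$, where $C$ depends on $\rho$ but not on $Q$ or $\zeta$. By (6), the path therefore stays in $\{\hat\Delta\le\hat\Delta(Q)\}$ when $\zeta$ is small. Both ends of its last segment are below $\Delta(Q)$ by a fixed margin, so that segment stays in this set too.

For Lemma 5, note that as $\hat u\to u$, every limit of $i$-separated fixed points is an $i$-separated fixed point for $u$. A cut followed by an EM step is continuous in $(\hat u,Q)$. By compactness, the bound $\Delta\le\gamma w_{i+1}/4$ therefore holds for all small $\zeta$.

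This completes the proofs of Theorems 2 and 3. ■

## 4 Discussion

Better optimisation and more data cannot by themselves prevent parameter reusing from overestimating the number of components. In our examples every step is the best available one and improves the score. The true model nevertheless stays behind a likelihood barrier, which the next step cannot cross either.

Component merging is suggested in [7] as a remedy, and the barrier limits it too. Take $s=1$ and exact frequencies. In the last step, no row lies beyond $i+1$, so $T$ in Lemma 4 can be sent to infinity. The ideal algorithm therefore ends with a perfect fit that has exactly $q$ components.

Now consider any model with fewer than $q$ nonzero components that is formed by reweighting these and adding one arbitrary new component. It is joined to the final model by a segment along which $\Delta$ is convex. If it had $\Delta\le\gamma w_q$, it would be $q$-separated by (S1), contradicting Lemma 2. So every merge first loses an amount of log-likelihood proportional to $n$. Whether a later run of EM recovers this loss is not decided here.

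Three questions remain open. Theorems 1 and 2 leave the single value $s=m-2$ undecided, whose first instance is three classes with one new component per step. We do not know whether Theorem 3 holds with random splits alone. Finally, our row weights decrease geometrically, and it would be useful to know how large the overestimation can be as a function of the sample size.

## References

[1] D. Cai, T. Campbell, and T. Broderick. Finite mixture models do not reliably learn the number of components. In *International Conference on Machine Learning*, 2021. arXiv:2007.04470.

[2] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *ACM Symposium on Theory of Computing*, 2019. arXiv:1803.06521.

[3] S. S. Chen, D. L. Donoho, and M. A. Saunders. Atomic decomposition by basis pursuit. *SIAM Journal on Scientific Computing*, 20(1):33–61, 1998.

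[4] A. Dempster, N. Laird, and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39:1–38, 1977.

[5] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. In *Advances in Neural Information Processing Systems 15*, pages 889–896, 2002.

[6] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems 29*, 2016.

[7] G. Karčiauskas, F. V. Jensen, and T. Kočka. Parameter reusing in learning latent class models. In *International Symposium on Artificial Intelligence and Mathematics*, 2004.

[8] R. Krone and K. Kubjas. Uniqueness of nonnegative matrix factorizations by rigidity theory. arXiv:1902.02868, 2019.

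[9] P. F. Lazarsfeld and N. W. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.

[10] J. Q. Li and A. R. Barron. Mixture density estimation. In *Advances in Neural Information Processing Systems 12*, 2000.

[11] Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1910.02366.

[12] J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15, 2014. arXiv:1309.0024.

[13] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2:139–144, 1955.

[14] A. Stegeman and P. Comon. Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra and its Applications*, 433:1276–1300, 2010.

[15] A. Vandaele, N. Gillis, F. Glineur, and D. Tuyttens. Heuristics for exact nonnegative matrix factorization. *Journal of Global Optimization*, 65, 2016. arXiv:1411.7245.

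[16] L. Venturi, A. S. Bandeira, and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20, 2019.

[17] J. J. Verbeek, N. Vlassis, and B. Kröse. Efficient greedy learning of Gaussian mixture models. *Neural Computation*, 15(2):469–485, 2003.
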